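\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{\bf Segmenting High-dimensional Matrix-valued Time Series with Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao (2020) splits the columns of a standardized $p\times q$ matrix time series of length $n$ into uncorrelated groups by a sparse orthogonal transformation. Under $\ell_\iota$ sparsity, exponential tails and exponential mixing, his error bound is proportional to $l\,(n^{-1}\log q)^{(1-\iota)/2}$, where $l$ is the size of the largest group. It requires $l=o(n^{1/2})$, and it covers all groups only if $q=o(n^{1/2})$. We keep these assumptions and obtain the following results, stated here for fixed sparsity levels and a fixed eigen-gap, and up to powers of $\log n$. Given a coarse location of the eigenvalues of a group, a polynomial-time estimator has error $(n^{-1}\log q)^{1/2-\iota/4}$, free of $l$, whenever $l^{1-\iota/2}(n^{-1}\log q)^{1-\iota}$ is small. Under exact sparsity this allows $l$ up to $n/\log q$. Also under exact sparsity, an exhaustive search estimates groups of any size with error $n^{-1/2}+q^{1/2}/n$, provided their eigenvalues do not interlace with those of other groups. The first rate is minimax when $q\ge n$, and the second when $l\ge 3n$. When $l\ge3n$ and $q\ge n^2$, no estimator is uniformly consistent. The number of rows $p$ is unrestricted.
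\end{abstract}

\section{Introduction}

Many data sets record a whole table at each time point, such as several economic indicators for several countries. A joint dynamic model for all the entries has too many parameters. One remedy is to transform the table linearly so that it splits into pieces that are uncorrelated at all lags, and then to model each piece separately.

Chang, Guo and Yao (2018) developed this approach for vector time series, using the eigenvectors of a quadratic function of the autocovariance matrices. Sundararajan (2021) gave a frequency-domain version, and Chang, Fang, Qiao and Yao (2024) a version for functional data. Virta and Nordhausen (2017) separated tensor-valued series into scalar components. Gao (2020) treated matrix-valued series with a sparse transformation, and allowed the dimension to grow exponentially. Han, Chen, Zhang and Yao (2024) studied a bilinear transformation and obtained the rates of a vector problem of dimension $\max(p,q)$.

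We start from the high-dimensional error bound of Gao (2020, Theorem 3(ii)). Suppose that the $q$ columns form $q_1\ge2$ groups of size at most $l$, and that the columns and rows of the transformation $A=(A_1,\dots,A_{q_1})$ have $\ell_\iota$ sparsity $s_1$ and $s_2$. Put $h_n=n^{-1}\log q$ and $\delta=s_1s_2l$. The bound is
\begin{equation}\label{gao}
\max_j\rho_j\,D\big(\cM(\wh A_j),\cM(A_j)\big)=O_p\big(\kappa\,\delta\,h_n^{(1-\iota)/2}+\delta^2h_n^{1-\iota}\big).
\end{equation}
Here $D$ is a distance between column spaces, $\rho_j$ is the eigen-gap of group $j$, and $\kappa\le1$ is the largest norm of the $k_0$ autocovariance matrices used. Section 2.1 gives the definitions.

The factor $l$ is a serious restriction. The relevant eigenvalues lie in an interval of length $k_0\kappa^2$, so $\min_j\rho_j\le2k_0\kappa/q_1$. Since also $l\ge q/q_1$,
\[
\kappa\,\delta\,h_n^{(1-\iota)/2}\big/\min_j\rho_j\ \ge\ q\,h_n^{1/2}/(2k_0).
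\]
Thus \eqref{gao} gives consistency for all groups only when $q=o(n^{1/2})$. Its proof estimates the autocovariance matrices in operator norm, and $\delta h_n^{(1-\iota)/2}$ is the optimal operator-norm rate for sparse covariance matrices (Cai and Zhou, 2012). We therefore avoid that step.

We work under the sparsity, tail and mixing assumptions of \eqref{gao}. For fixed $s_1$, $s_2$ and eigen-gap, and up to powers of $\log n$, we prove three results.
\begin{enumerate}
\item Given a coarse location of the eigenvalues of a group, the rate $l\,h_n^{(1-\iota)/2}$ can be replaced by $h_n^{1/2-\iota/4}$, in polynomial time. This holds when $l^{1-\iota/2}h_n^{1-\iota}$ is small, whereas \eqref{gao} is informative only when $l^2h_n^{1-\iota}$ is small (Theorem \ref{t1}).
\item For $\iota=0$, groups whose eigenvalues do not interlace with those of other groups can be estimated at the rate $n^{-1/2}+q^{1/2}/n$, whatever their size. If all groups are of this kind, the whole transformation is estimable for $q$ up to $n^2$ (Theorem \ref{t2}). This estimator uses an exhaustive search.
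\item The first rate is minimax for $q\ge n$, and the second for $l\ge3n$. The limits $n/\log q$ for $l$ and $n^2$ for $q$ cannot be improved in general (Theorem \ref{t3}).
\end{enumerate}
We know of no earlier result under these assumptions that covers groups larger than the sample size. Our results concern the error bound \eqref{gao}. We do not revisit Gao's ratio rule for grouping, or his theorem under polynomial moments.

Several of our tools are borrowed. Median-of-means goes back to Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for mixing sequences, and Xu, Guerrier, Li and Ke (2026) for robust autocovariance estimation. Alternating matrix products with thresholding is familiar from sparse PCA (Ma, 2013), where the exponent $1/2-\iota/4$ also appears (Birnbaum, Johnstone, Nadler and Paul, 2013; Vu and Lei, 2013). Hard thresholding at an inflated sparsity level follows Jain, Tewari and Kar (2014). Truncated polynomial filters and the map $H\mapsto3H^2-2H^3$ come from electronic structure computation (McWeeny, 1960; Goedecker, 1999). Commutation equations were used for joint block diagonalization by Maehara and Murota (2011) and Cai and Li (2021). Estimating quadratic functionals by products over distinct observations is standard (Chen and Qin, 2010; Kong and Valiant, 2017). One step of our lower bound is a second-moment calculation as in Ingster, Tsybakov and Verzelen (2010).

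Section 2 describes the estimators and Section 3 states their properties. The proofs are in the Appendix. For a vector $x$, $\|x\|_1$ and $\|x\|_2$ are the usual norms, and $|x|_\iota=\sum_i|x_i|^\iota$ with $0^0=0$. For a matrix $H$, $\|H\|_2$ is the operator norm, $\|H\|_F$ the Frobenius norm, $\|H\|_1$ the largest absolute column sum, and $\sigma(H)$ the set of eigenvalues. We write $|\cdot|_\infty$ for the largest absolute entry, $[G,H]=GH-HG$, and $e_i$ for the $i$-th coordinate vector.

\section{Methodology}

\subsection{Setting}

We observe $p\times q$ matrices $Y_1,\dots,Y_n$, where $Y_t=(y^t_{ai})$ has mean $\mu=(\mu_{ai})$ and ${\rm Vec}(Y_t)$ is weakly stationary. Let
\[
\Sigma_y(k)=p^{-1}E(Y_{t+k}-\mu)^\T(Y_t-\mu),
\]
and define $\Sigma_x(k)$ in the same way for a latent series $X_t$. The model is
\begin{equation}\label{model}
Y_t=X_tA^\T,\qquad \Sigma_y(0)=\Sigma_x(0)=I_q,
\end{equation}
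where all the $\Sigma_x(k)$ are block-diagonal with blocks of sizes $l_1,\dots,l_{q_1}\le l$. As in the proof of \eqref{gao}, the standardization in \eqref{model} is taken to hold exactly. It implies that $A$ is orthogonal and that $\|\Sigma_y(k)\|_2\le1$.

Partition $A=(A_1,\dots,A_{q_1})$ accordingly. The targets are the column spaces $\cM(A_j)$, or equivalently the projections $P_j=A_jA_j^\T$. Each $P_j$ commutes with each $\Sigma_y(k)$. If $\wh A_j$ has $l_j$ orthonormal columns and $\wh P_j=\wh A_j\wh A_j^\T$, the distance in \eqref{gao} is
\[
D\big(\cM(\wh A_j),\cM(A_j)\big)=\{1-l_j^{-1}{\rm tr}(\wh P_jP_j)\}^{1/2}=\frac{\|\wh P_j-P_j\|_F}{(2l_j)^{1/2}}\le\|\wh P_j-P_j\|_2 .
\]
For a fixed $k_0\ge1$, let
\[
W_y=I_q+\sum_{k=1}^{k_0}\Sigma_y(k)\Sigma_y(k)^\T=A\,{\rm diag}(W_{x,1},\dots,W_{x,q_1})A^\T .
\]
Then $\sigma(W_y)\subset[1,1+k_0]$. The eigen-gap $\rho_j$ is the distance from $\sigma(W_{x,j})$ to $\bigcup_{i\ne j}\sigma(W_{x,i})$. We choose a resolution $\rho\in(0,1]$ and estimate the groups with $\rho_j\ge\rho$.

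\begin{definition}
A \emph{window} for group $j$ is a finite union of intervals $\Omega$ that contains every point within $\rho/4$ of $\sigma(W_{x,j})$, and no point within $\rho/4$ of $\bigcup_{i\ne j}\sigma(W_{x,i})$. Group $j$ is \emph{ordered} if, for each $i\ne j$, the set $\sigma(W_{x,i})$ lies entirely above or entirely below $\sigma(W_{x,j})$.
\end{definition}

Put $S=s_1s_2$, with $s_1,s_2$ as in Assumption \ref{a1} below. Both methods rest on the fact that the rows of $P_j$ satisfy $|\cdot|_\iota\le S$ however large the groups are. The rows of $\Sigma_y(k)$ need not be sparse in this sense.

\subsection{Estimating products with the autocovariance matrices}

Let $R\ge1$ be an integer, $M=\lceil6\log_2(nq)\rceil$ and $m=\lfloor n/\{3M(2R+1)\}\rfloor$. Cut the sample into $M(2R+1)$ consecutive blocks of length $3m$, discarding any remainder. Let $I_b$ be the middle third of block $b$. For $1\le k\le k_0$, define
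\[
\wh\Sigma_b(k)=\frac1{mp}\sum_{t\in I_b}Y_{t+k}^\T Y_t-\frac1p\Big(\frac1m\sum_{t\in I_b}Y_{t+k}\Big)^\T\Big(\frac1m\sum_{t\in I_b}Y_t\Big),\qquad \wh\Sigma_b(-k)=\wh\Sigma_b(k)^\T .
\]
The blocks are used in time order, in \emph{rounds} of $M$ blocks. A \emph{query} is a pair $(k,v)$ with $1\le|k|\le k_0$, where $v\in\mathbb R^q$ may depend on earlier rounds. Its \emph{answer} is the entrywise median of $\wh\Sigma_b(k)v$ over the blocks of the current round. Put
\begin{equation}\label{theta}
|v|_*=\max\{\|v\|_2,\ \|v\|_1/n\},\qquad
\vartheta=C_\vartheta\big\{n^{-1}R\,(\log n)^{2/r_1+1/r_2}\log(nq)\big\}^{1/2},
\end{equation}
with $r_1,r_2$ from Assumptions \ref{a2} and \ref{a3}. Lemma \ref{l2} shows that the answers estimate $\Sigma_y(k)v$ with entrywise error at most $\vartheta|v|_*$.

The constant $C_\vartheta\ge1$, and $C_\eta,C_\omega$ below, are taken sufficiently large. They depend only on $k_0$ and the constants in Assumptions \ref{a2} and \ref{a3}.

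\subsection{Groups smaller than the sample size}

Let $\cT_\lambda(x)={\rm sign}(x)(|x|-2\lambda)_+$, applied entrywise. Set
\begin{gather*}
c_0=\frac{\rho^2}{128k_0^2},\qquad R=\lceil2c_0^{-1}\log n\rceil,\qquad \delta_*=S\,l^{1-\iota/2},\qquad
\eta=C_\eta R^{3/2}\delta_*^{1/2}\vartheta^{1-\iota/2},\\
\eta_1=S(3\eta)^{1-\iota},\qquad d_0=S(S\vartheta)^{-\iota},\qquad d=\lceil(1+2c_0^{-2})d_0\rceil .
\end{gather*}
Given a window $\Omega$ for group $j$, we estimate $P_j$ in three steps.

\medskip\noindent
{\bf Step 1 (filtering, $R$ rounds).} Write $\Sigma=(\Sigma_y(1),\dots,\Sigma_y(k_0))$ and
\[
U=\frac12I+\frac1{2\sqrt{k_0}}\begin{pmatrix}0&\Sigma\\ \Sigma^\T&0\end{pmatrix},\qquad
f(u)=1\{1+k_0(2u-1)^2\in\Omega\}.
\]
For each $i\le q$, start from $\wh x_a^{\,0}=f(a/R)(e_i^\T,0)^\T$, $0\le a\le R$. For $t=0,\dots,R-1$, compute
\begin{equation}\label{filter}
\wh x_a^{\,t+1}=\cT_{2k_0\vartheta}\big\{\wh x_a^{\,t}+U(\wh x_{a+1}^{\,t}-\wh x_a^{\,t})\big\},\qquad0\le a<R-t,
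\end{equation}
replacing each product with $\Sigma_y(\pm k)$ by the answer to a query. Let $F$ be the $q\times q$ matrix whose $i$-th column consists of the first $q$ entries of $\wh x_0^{\,R}$. Put $H_0=\cT_\eta\{(F+F^\T)/2\}$.

\medskip\noindent
{\bf Step 2 (correction, $R+1$ rounds).} Query $e_1,\dots,e_q$ and apply $\cT_\vartheta$ to the answers. This gives pilot estimators $\wt\Sigma(k)$ for $1\le k\le k_0$, and we put $\wt\Sigma(-k)=\wt\Sigma(k)^\T$. Define
\[
\cG(H)=\frac1{16k_0}\sum_{1\le|k|\le k_0}\big[\wt\Sigma(k)^\T,[\Sigma_y(k),H]\big].
\]
Then $\cG(P_j)=0$ whatever the pilot is. For symmetric $H$, and dropping the index $k$, each summand equals
\begin{equation}\label{four}
(\Sigma_y^\T\wt\Sigma)^\T H-\{\Sigma_y^\T(H\wt\Sigma)\}^\T-\Sigma_y(H\wt\Sigma^\T)+H(\Sigma_y\wt\Sigma^\T).
\end{equation}
So one round of queries gives an estimator $\wh\cG(H)$. For $t=0,\dots,R-1$, do the following.
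\begin{enumerate}
\item[i.] Using a new round, form $V=\cT_{S\vartheta}\{3H_t^2-2H_t^3-\wh\cG(H_t)\}$.
\item[ii.] Among the sets of positions with at most $d$ in each row and each column, find one that maximizes the sum of the squared entries of $V$. Set the other entries to zero, obtaining $V^\sharp$.
\item[iii.] Let $H_{t+1}$ be the Frobenius projection of $V^\sharp$ onto $\mathcal C=\{H=H^\T:\|H-H_0\|_1\le\eta_1\}$.
\end{enumerate}

\noindent
{\bf Step 3.} The columns of $\wh A_j$ are the orthonormal eigenvectors of $H_R$ with eigenvalues above $1/2$.

\medskip
Part ii is a weighted bipartite $b$-matching problem, and part iii is a convex quadratic program. Hence the cost is polynomial in $n$, $p$ and $q$.

\subsection{Groups of arbitrary size}

Now let $\iota=0$ and $q\le n^2$, and take $R=1$ in Section 2.2. Let $\wh W$ be the entrywise median of the matrices
\[
I_q+\sum_{k=1}^{k_0}\wh\Sigma_{2b-1}(k)\wh\Sigma_{2b}(k)^\T,\qquad b=1,\dots,M.
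\]
Put $\omega=C_\omega(\vartheta+q^{1/2}\vartheta^2)$, and let $g_a=a\rho/4$ for integers $a\ge0$. Call a level $a$ with $g_a\le k_0+2$ \emph{feasible} if there is a symmetric matrix $V_a$ such that
\begin{enumerate}
\item[i.] $\|V_a\|_2\le1+k_0$ and $|V_a-\wh W|_\infty\le\omega$;
\item[ii.] $V_a$ has no eigenvalue in $(g_a,g_{a+1})$;
\item[iii.] the spectral projection $Q_a$ of $V_a$ for $[g_{a+1},\infty)$ has at most $S$ nonzero entries in each row.
\end{enumerate}
Choose any such $V_a$ at each feasible level. Let $\wh\Gamma$ be an orthogonal matrix of eigenvectors of $\sum_{a\ {\rm feasible}}Q_a$, arranged by decreasing eigenvalue. This estimator uses neither windows nor group sizes. We do not claim that it can be computed in polynomial time.

\section{Theoretical properties}

The following conditions are, or are implied by, Assumptions 3, 6 and 7 of Gao (2020).

\begin{assumption}\label{a1}
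For a fixed $\iota\in[0,1)$, every column $x$ of $A$ has $|x|_\iota\le s_1$, and every row $x$ of $A$ has $|x|_\iota\le s_2$.
\end{assumption}

\begin{assumption}\label{a2}
For constants $K_1,K_2>0$ and $r_1\in(0,2]$, we have $P(|y_{ai}^t-\mu_{ai}|>x)\le K_1\exp(-K_2x^{r_1})$ for all $a,i,t$ and all $x>0$.
\end{assumption}

\begin{assumption}\label{a3}
For constants $K_3>0$ and $r_2\in(0,1]$, the strong mixing coefficients of ${\rm Vec}(Y_t)$ satisfy $\alpha(k)\le\exp(-K_3k^{r_2})$ for all $k\ge1$.
\end{assumption}

Nothing is assumed about $p$ or about the dependence between rows. Tail bounds are required only for individual entries. In Theorems \ref{t1} and \ref{t2}, the probabilities tend to one uniformly over the laws that satisfy the hypotheses.

\subsection{Asymptotic properties when $l$ is smaller than $n$}

Here $l,s_1,s_2$ and $\rho$ may depend on $n$. Write $\Lambda=s_1s_2\rho^{-1}\log n$.

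\begin{theorem}\label{t1}
Let \eqref{model} and Assumptions \ref{a1}--\ref{a3} hold, and let $\log q=O(n^{r_2/(2+r_2)})$. For each group with $\rho_j\ge\rho$, compute $\wh A_j$ as in Section 2.3 from a nonrandom window. There are constants $C_1,C_2$, depending only on $\iota,r_1,r_2$, such that the following statements hold for all these groups simultaneously, with probability tending to one.

(i) If $\Lambda^{C_1}\,l\,h_n\le1$, then $\wh A_j$ has exactly $l_j$ columns and
\[
\|\wh P_j-P_j\|_2\le\Lambda^{C_2}(l\,h_n)^{(1-\iota)(2-\iota)/4}.
\]

(ii) If $\Lambda^{C_1}\,l^{1-\iota/2}h_n^{1-\iota}\le1$, then (i) applies and, in addition,
\[
D\big(\cM(\wh A_j),\cM(A_j)\big)\le\Lambda^{C_2}\Big(\frac{\log q}{n}\Big)^{1/2-\iota/4}.
\]
\end{theorem}

\begin{remark}
The range of $q$ includes that of \eqref{gao}, which is $\log(pq)=o(n^{1/(4/r_1+2/r_2-1)})$. As an example, let $\iota=0$, let $s_1,s_2,\rho$ be fixed, let $q$ be polynomial in $n$, and let $l=n^b$. Up to logarithms, \eqref{gao} gives $n^{b-1/2}$ for $b<1/2$, while Theorem \ref{t1} gives $n^{-1/2}$ for all $b<1$. Our powers of $s_1s_2$, $1/\rho$ and $\log n$ are larger than those in \eqref{gao}, so \eqref{gao} can remain the better bound when $l$ is small.
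\end{remark}

\begin{remark}
The window specifies which group is wanted. In \eqref{gao}, a suitable permutation of the eigenvectors plays this role, and Chang, Guo and Yao (2018) treat that permutation as an oracle. Some union of the intervals $[g_a,g_{a+1})$ with $g_a\le k_0+2$ is always a window. Running the method on all such unions thus produces a list of $2^{O(1/\rho)}$ subspaces that contains the estimators in Theorem \ref{t1}. No knowledge of the eigenvalues is needed to form this list.
\end{remark}

\subsection{Asymptotic properties when $l$ is unrestricted}

\begin{theorem}\label{t2}
Let \eqref{model} and Assumptions \ref{a1}--\ref{a3} hold with $\iota=0$. Let $s_1,s_2,\rho$ be fixed, and let $q\le n^2$. With probability tending to one, for every ordered group with $\rho_j\ge\rho$ there is a matrix $\wh A_j$, formed by $l_j$ consecutive columns of $\wh\Gamma$, such that
\[
D\big(\cM(\wh A_j),\cM(A_j)\big)\le\|\wh P_j-P_j\|_2\le C(\log n)^{1+2/r_1+1/r_2}\Big(\frac1{\sqrt n}+\frac{\sqrt q}{n}\Big).
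\]
Different groups use disjoint sets of columns. The constant $C$ does not depend on $n$, $p$, $q$ or the group sizes.
\end{theorem}

If every group is ordered and has $\rho_j\ge\rho$, then $\wh\Gamma$ estimates the whole transformation consistently for $q$ up to $n^2$, apart from logarithms.

\subsection{Lower bounds}

Let $\mathcal P_\iota(q,l)$ be the set of laws of $p\times q$ series with the following properties.
\begin{itemize}
\item Model \eqref{model} holds, with groups of size at most $l$.
\item Assumptions \ref{a1}--\ref{a3} hold with $s_1=s_2=2$, $(r_1,r_2)=(2,1)$ and $(K_1,K_2,K_3)=(2,1/2,1)$.
\item $l_1=1$ and $W_{x,1}=1$, and all other eigenvalues of $W_y$ are at least $1+1/120$.
\end{itemize}
In this class the first group is ordered, and with $\rho=1/120$ it has the known window $[0,1+\rho/2]$. So Theorems \ref{t1} and \ref{t2} give estimators of $\cM(A_1)$ that involve no oracle.

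\begin{theorem}\label{t3}
Let $q\ge n$ and $\log q\le n$. There is an absolute constant $c>0$ such that, for all large $n$ and every $p$,
\[
\inf_{\wh A_1}\ \sup_{\mathcal P_\iota(q,l)}P\big\{D\big(\cM(\wh A_1),\cM(A_1)\big)\ge c\,\psi_n\big\}\ge\frac14
\]
in each of the following cases, the infimum being over all estimators of a unit vector.

(i) $l\ge1$ and $\psi_n=h_n^{1/2-\iota/4}$.

(ii) $3n\le l\le q$ and $\psi_n=\min(1,q^{1/2}/n)$.

(iii) $q\ge n^3$, $l\ge2+9n/\log q$ and $\psi_n=1$.
\end{theorem}

The three theorems together give the following.

\begin{corollary}
Let $n\le q\le n^B$ for a fixed $B$. There is a constant $C$ such that, up to powers of $\log n$, the minimax rate for $\cM(A_1)$ over $\mathcal P_0(q,l)$ is
\[
n^{-1/2}\quad\text{if }l\le n/(\log n)^C,\qquad\qquad \min(1,q^{1/2}/n)\quad\text{if }3n\le l\le q .
\]
\end{corollary}

Thus the group size does not affect the power of $n$ in the rate until it reaches the sample size. At that point the power jumps if $q\ge n^{1+\epsilon}$ for some $\epsilon>0$.

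\begin{remark}
Since $p$ is unrestricted, the results also apply to $Y_t^\T$ and to each matricization of a tensor-valued series, whenever that matrix series satisfies \eqref{model} and the hypotheses of the theorems.
\end{remark}

\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $n$ is large and $C$ denotes a constant that may change from line to line. Besides Weyl's, Hoeffding's, Pinsker's and Fano's inequalities, we use four known facts.
\begin{enumerate}
\item[(F1)] If the $\sigma$-fields of $X$ and $X'$ have strong mixing coefficient $\alpha$, and $1/r+1/r'<1$, then $|{\rm Cov}(X,X')|\le C\alpha^{1-1/r-1/r'}\|X\|_{L^r}\|X'\|_{L^{r'}}$ with $C$ absolute (Davydov, 1968).
\item[(F2)] Let $H,H^\circ$ be symmetric, and let the $r$-th and $(r+1)$-th largest eigenvalues of $H^\circ$ differ by at least 1. Then the projections onto the leading $r$ eigenvectors of $H$ and of $H^\circ$ differ by at most $2\|H-H^\circ\|_2$ in operator norm (Davis and Kahan, 1970).
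\item[(F3)] The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963).
\item[(F4)] Let $\gamma=N(0,I)$, let $e\sim\gamma$ be independent of $z$, and let $0\le\tau\le1$. Then ${\rm KL}(\tau z+\sqrt{1-\tau^2}\,e\,\|\,\gamma)\le\tau^2\,{\rm KL}(z\,\|\,\gamma)$. This is the entropy decay of the Ornstein--Uhlenbeck semigroup (Bakry, Gentil and Ledoux, 2014, Chapter 5).
\end{enumerate}

Let $\cF_b$ be the $\sigma$-field generated by the first $b$ blocks, and put $\Delta_b(k)=\wh\Sigma_b(k)-\Sigma_y(k)$.

\begin{lemma}\label{l1}
Let \eqref{model} and Assumptions \ref{a2}--\ref{a3} hold, with $\log q=O(n^{r_2/(2+r_2)})$ and $R\le n^{1/4}$. There are events $\cE_b\in\cF_{b-1}$ with $P(\bigcap_b\cE_b)\to1$ such that, on $\cE_b$,
\[
E\big\{(\Delta_b(k)v)_i^2\,\big|\,\cF_{b-1}\big\}\le\vartheta^2|v|_*^2/16
\]
for all $i$, all $1\le|k|\le k_0$ and all $\cF_{b-1}$-measurable $v$.
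\end{lemma}

\noindent{\bf Proof.} The estimators do not change when a constant matrix is added to the data, so we take $\mu=0$.

First let $v$ be nonrandom with $|v|_*\le1$. Put $w_a^t=(Y_tv)_a$ and $\nu_a=\|w_a^t\|_{L^2}+1/n$. By weak stationarity $\nu_a$ does not depend on $t$, and by \eqref{model} we have $p^{-1}\sum_a\nu_a\le2$. Assumption \ref{a2} gives $\|y_{ai}^t\|_{L^r}\le Cr^{1/r_1}$ for $r\ge1$. In particular $\|w_a^t\|_{L^4}\le C\|v\|_1\le Cn$.

Let $\epsilon=1/\log n$ and $\theta=2\epsilon/(1+\epsilon)$. For any variable $w$ with $\|w\|_{L^4}\le Cn$, interpolation gives
\begin{equation}\label{interp}
\|w\|_{L^{2+2\epsilon}}\le\|w\|_{L^2}^{1-\theta}\|w\|_{L^4}^{\theta}\le(\|w\|_{L^2}+1/n)(Cn^2)^\theta\le C(\|w\|_{L^2}+1/n).
\end{equation}
If $y$ is an entry of the series, or an average of entries, H\"older's inequality then gives
\begin{equation}\label{holder}
\|yw\|_{L^{2+\epsilon}}\le\|y\|_{L^{12/\epsilon}}\|w\|_{L^{2+2\epsilon}}\le C(\log n)^{1/r_1}(\|w\|_{L^2}+1/n).
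\end{equation}
Assumption \ref{a3} gives $\sum_{k\ge1}\alpha(k)^{\epsilon/3}\le C(\log n)^{1/r_2}$.

For $k>0$, put $Z_t=p^{-1}\sum_ay_{ai}^{t+k}w_a^t$, and let $\bar y_a$ and $\bar w_a$ be the averages of $y_{ai}^{t+k}$ and $w_a^t$ over $t\in I_b$. Then
\[
(\Delta_b(k)v)_i=\frac1m\sum_{t\in I_b}(Z_t-EZ_t)-\frac1p\sum_a\bar y_a\bar w_a .
\]
By \eqref{holder}, $\|Z_t\|_{L^{2+\epsilon}}\le C(\log n)^{1/r_1}$, and (F1) bounds the variance of the first term. By (F1) and \eqref{interp}, $\|\bar w_a\|_{L^2}^2\le C(\log n)^{1/r_2}\nu_a^2/m$, and \eqref{holder} then bounds the second term. We obtain
\begin{equation}\label{uncond}
E(\Delta_b(k)v)_i^2\le C(\log n)^{2/r_1+1/r_2}|v|_*^2/m .
\end{equation}
For $k<0$, exchange the two time indices. By homogeneity, \eqref{uncond} holds for every nonrandom $v$.

Next let $\zeta$ be a product of two entries from one row of $\Delta_b(k)$. Then $\|\zeta\|_{L^2}\le C$, and $\zeta$ is separated from $\cF_{b-1}$ by at least $m$ time steps. Applying (F1) to $\zeta$ and the sign of $E(\zeta|\cF_{b-1})-E\zeta$ gives
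\[
E|E(\zeta|\cF_{b-1})-E\zeta|\le C\alpha(m)^{1/2}.
\]
Let $\cE_b$ be the event that all these differences, at most $2k_0q^3$ in number, are bounded by $1/(nq)$. Then $P(\bigcup_b\cE_b^c)\le Cn^2q^4\alpha(m)^{1/2}$. This tends to zero, because $m\ge C^{-1}n^{2/(2+r_2)-1/4}$ and hence $m^{r_2}/\log(nq)\to\infty$.

On $\cE_b$, the conditional and unconditional second moments are quadratic forms in $v$ that differ by at most $\|v\|_1^2/(nq)\le\|v\|_2^2/n$. The lemma now follows from \eqref{uncond} and \eqref{theta}. $\Box$

\begin{lemma}\label{l2}
Under the conditions of Lemma \ref{l1}, each of the following holds with probability tending to one.

(i) If at most $(nq)^4$ queries $(k,v)$ are made, every answer is within $\vartheta|v|_*$ of $\Sigma_y(k)v$ in each entry.

(ii) If $q\le n^2$, then $|\wh W-W_y|_\infty\le\omega$.
\end{lemma}

\noindent{\bf Proof.} Suppose that each of $M$ successive events has conditional probability at most $1/16$ given the past. A union bound over subsets shows that at least half of them occur with probability at most $2^M16^{-M/2}\le(nq)^{-6}$. A median can be inaccurate only if at least half of its arguments are.

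For (i), apply this to the events $\cE_b\cap\{|(\Delta_b(k)v)_i|>\vartheta|v|_*\}$, using Lemma \ref{l1}. Then take a union bound over queries and entries.

For (ii), note that $|v|_*=\|v\|_2$ when $q\le n^2$. Let $u_i$ and $\wh u_i$ be the $i$-th rows of $\Sigma_y(k)$ and $\wh\Sigma_{2b-1}(k)$, written as columns. The $(i,i')$ entry of $\wh\Sigma_{2b-1}(k)\wh\Sigma_{2b}(k)^\T-\Sigma_y(k)\Sigma_y(k)^\T$ is
\[
(\Delta_{2b-1}(k)u_{i'})_i+(\Delta_{2b}(k)\wh u_i)_{i'} .
\]
Put $L=(3k_0)^{1/2}$, and consider the three events
\[
|(\Delta_{2b-1}(k)u_{i'})_i|>L\vartheta,\qquad
\|\wh u_i-u_i\|_2>L\vartheta q^{1/2},\qquad
|(\Delta_{2b}(k)\wh u_i)_{i'}|>L\vartheta\|\wh u_i\|_2,
\]
each intersected with $\cE_{2b-1}\cap\cE_{2b}$. By Lemma \ref{l1} and Markov's inequality, each has conditional probability at most $1/(48k_0)$ given $\cF_{2b-2}$. If none occurs for any $k\le k_0$, the $b$-th estimate of the $(i,i')$ entry of $W_y$ has error at most $\omega$. Apply the first paragraph and a union bound over $(i,i')$. $\Box$

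\begin{lemma}\label{l3}
(i) The map $\cT_\lambda$ is 1-Lipschitz in each entry. If $|e|_\infty\le\lambda$ and $\wt x=\cT_\lambda(x+e)$, then $|\wt x_i|\le|x_i|$, and $\wt x_i=0$ whenever $|x_i|\le\lambda$. Moreover $|\wt x_i-x_i|\le\min(|x_i|,3\lambda)$, so that
\[
\|\wt x-x\|_2^2\le|x|_\iota(3\lambda)^{2-\iota},\qquad\|\wt x-x\|_1\le|x|_\iota(3\lambda)^{1-\iota}.
\]

(ii) Let $A$ satisfy Assumption \ref{a1}. If $\|N\|_2\le1$ and $N$ has at most $r$ nonzero entries in each row and column, then every row and column $x$ of $ANA^\T$ has $|x|_\iota\le S\,r^{1-\iota/2}$.
\end{lemma}

\noindent{\bf Proof.} If $\wt x_i\ne0$, then it has the sign of $x_i$ and its modulus lies between $|x_i|-3\lambda$ and $|x_i|-\lambda$. If $\wt x_i=0$, then $|x_i|\le3\lambda$. This proves (i). For (ii), H\"older's inequality gives $|\cdot|_\iota\le r^{1-\iota/2}$ for the rows and columns of $N$. Now expand $ANA^\T$ and use $|x+y|^\iota\le|x|^\iota+|y|^\iota$. $\Box$

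\medskip
For a set $J$ of positions, let $V_J$ be the matrix that agrees with $V$ on $J$ and vanishes elsewhere.

\begin{lemma}\label{l4}
Let $V^\sharp=V_{J^\sharp}$ be as in Step 2.ii. Let $P^\circ$ be supported on a set $J_0$ with at most $d_0$ positions in each row and column, and put $J=J^\sharp\cup J_0$. Then
\[
\|V^\sharp-P^\circ\|_F\le(1+c_0)\|(V-P^\circ)_J\|_F .
\]
\end{lemma}

\noindent{\bf Proof.} Let $a_i$ and $b_{i'}$ be the sums of squares of row $i$ and column $i'$ of $V_{J^\sharp\setminus J_0}$. Take $(i,i')\in J_0\setminus J^\sharp$ and add it to $J^\sharp$. If row $i$ already had $d$ positions, then at least $d-d_0$ of them lie outside $J_0$, and we delete the one with the smallest squared entry. Do the same in column $i'$. The new set is admissible, so the optimality of $J^\sharp$ gives $V_{ii'}^2\le(a_i+b_{i'})/(d-d_0)$. Summing,
\[
\|V_{J_0\setminus J^\sharp}\|_F^2\le\frac{2d_0}{d-d_0}\|V_{J^\sharp\setminus J_0}\|_F^2\le c_0^2\|(V-P^\circ)_J\|_F^2 .
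\]
It remains to note that $V^\sharp-P^\circ=(V-P^\circ)_J-V_{J_0\setminus J^\sharp}$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{t1}.} Since $(l\,h_n)^{1-\iota/2}\le l^{1-\iota/2}h_n^{1-\iota}$, the condition in (ii) implies the condition in (i). Assume the latter. The definitions give
\[
R\le\Lambda^3,\qquad h_n^{1/2}\le\vartheta\le\Lambda^{C}h_n^{1/2},\qquad\eta\le\Lambda^{C}(l\,h_n)^{1/2-\iota/4}.
\]
The exponents depend only on $r_1,r_2$, because multiplicative constants are absorbed by $\log n$. For $C_1$ large enough, it follows that
\begin{equation}\label{small}
R\le n^{1/4},\qquad n^{-1/2}\le\vartheta\le1/S,\qquad\eta\le1,\qquad\eta_1\le c_0/22 .
\end{equation}
At most $1+k_0/\rho$ groups have $\rho_j\ge\rho$, so fewer than $(nq)^4$ queries are made in total. We work on the event in Lemma \ref{l2}(i), and the rest of the argument is deterministic. Fix $j$ and write $P=P_j$.

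\medskip\noindent
(i) Let $x_a^t$ be the iterates of \eqref{filter} with exact products and without thresholding. By induction, $x_a^t=\phi_{a,t}(U)(e_i^\T,0)^\T$, where
\[
\phi_{a,t}(u)=\sum_{b=0}^t\binom tbu^b(1-u)^{t-b}f\Big(\frac{a+b}R\Big).
\]
We have $\sigma(U)\subset[0,1]$, and $0\le\phi_{a,t}\le1$ on $[0,1]$. Hence $\|x_a^t\|_2\le1$.

The matrix $I_{k_0+1}\otimes A$ satisfies Assumption \ref{a1}. After conjugation by it and a reordering of the coordinates, $U$ is block-diagonal with blocks of size at most $(k_0+1)l$. So Lemma \ref{l3}(ii) gives $|x_a^t|_\iota\le(k_0+1)\delta_*$.

If $W_yw=\beta w$, then $(w^\T,0)^\T$ is a sum of eigenvectors of $U$ whose eigenvalues satisfy $1+k_0(2u-1)^2=\beta$. By the definition of a window, $f$ equals $1\{\beta\in\Omega\}$ at all points of $[0,1]$ within $\rho/(16k_0)$ of such a $u$. Hoeffding's inequality gives
\[
|\phi_{0,R}(u)-1\{\beta\in\Omega\}|\le2e^{-c_0R}\le2n^{-2}.
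\]
Thus $x_0^R$ is within $2n^{-2}$ of $((Pe_i)^\T,0)^\T$ in Euclidean norm.

Let $\varepsilon_t^2=\sum_a\|\wh x_a^{\,t}-x_a^t\|_2^2$. The linear map $(x_a)_a\mapsto((I-U)x_a+Ux_{a+1})_a$ does not increase $\sum_a\|x_a\|_2^2$, as one sees by diagonalizing $U$ and using convexity.

Suppose that $\varepsilon_t\le1$ and that $|\wh x_a^{\,t}|_*\le2$ for all $a$. Then the queries in \eqref{filter} add an error of at most $2k_0\vartheta$ to each entry. Compare $\wh x_a^{\,t+1}$ with the result of adding the same error to $x_a^{t+1}$ and then thresholding. Lemma \ref{l3}(i) gives
\[
\varepsilon_{t+1}\le\varepsilon_t+CR^{1/2}\delta_*^{1/2}\vartheta^{1-\iota/2}\le\varepsilon_t+\eta/(2R).
\]
With exact products, the argument of $\cT_{2k_0\vartheta}$ in \eqref{filter} would have norm at most $1+\varepsilon_t\le2$. So by Lemma \ref{l3}(i), $\wh x_a^{\,t+1}$ has norm at most 2 and at most $\vartheta^{-2}\le n$ nonzero entries. Thus $|\wh x_a^{\,t+1}|_*\le2$. Since $\varepsilon_0=0$, induction gives $\varepsilon_R\le\eta/2$, and therefore $|F-P|_\infty\le\eta$.

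The columns of $P$ satisfy $|\cdot|_\iota\le S$, by Lemma \ref{l3}(ii) with $r=1$. Hence Lemma \ref{l3}(i) gives
\begin{equation}\label{start}
\|H_0-P\|_1\le\eta_1,\qquad\|H_0-P\|_F\le\|P\|_F=l_j^{1/2}.
\end{equation}
So $P\in\mathcal C$, and every $H\in\mathcal C$ satisfies $\|H-P\|_2\le\|H-P\|_1\le2\eta_1$. This applies to $H_R$. By Weyl's inequality, $\wh A_j$ has $l_j$ columns and $\|\wh P_j-H_R\|_2\le2\eta_1$. Hence $\|\wh P_j-P\|_2\le4\eta_1$, which proves (i).

\medskip\noindent
(ii) Define
\[
\cL(Z)=\frac1{16k_0}\sum_{1\le|k|\le k_0}\big[\Sigma_y(k)^\T,[\Sigma_y(k),Z]\big].
\]
This map is self-adjoint for the Frobenius inner product, and
\[
0\le\langle Z,\cL Z\rangle=\frac1{16k_0}\sum_k\|[\Sigma_y(k),Z]\|_F^2\le\tfrac12\|Z\|_F^2 .
\]
It commutes with the orthogonal projection $Z\mapsto Z_{\rm off}=PZ(I-P)+(I-P)ZP$. If $Z=Z_{\rm off}$, expanding in an eigenbasis of $W_y$ shows that $\|[W_y,Z]\|_F\ge\rho\|Z\|_F$. The product rule for commutators gives $\|[W_y,Z]\|_F\le\sum_{1\le|k|\le k_0}\|[\Sigma_y(k),Z]\|_F$. By the Cauchy--Schwarz inequality, such $Z$ satisfy
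\[
\langle Z,\cL Z\rangle\ge\frac{\rho^2}{32k_0^2}\|Z\|_F^2=4c_0\|Z\|_F^2 .
\]
Treating $Z_{\rm off}$ and $Z-Z_{\rm off}$ separately, we conclude that for every $Z$,
\begin{equation}\label{contract}
\|Z_{\rm off}-\cL Z\|_F\le(1-4c_0)\|Z\|_F .
\end{equation}

Now let $Z=H_t-P$. Expanding the powers gives
\[
3H_t^2-2H_t^3=P+Z_{\rm off}+Q,\qquad Q=3Z^2-2(PZ^2+ZPZ+Z^2P)-2Z^3 .
\]
By \eqref{small}, $\|Q\|_F\le11\|Z\|_2\|Z\|_F\le c_0\|Z\|_F$. Since $\cG(H_t)=\cG(Z)$,
\begin{equation}\label{decomp}
V=\cT_{S\vartheta}\big\{P+E_1+(Z_{\rm off}-\cL Z)+Q-E_2\big\},
\end{equation}
where $E_1=\cG(H_t)-\wh\cG(H_t)$ and $E_2=\cG(Z)-\cL(Z)$. We bound these two errors in turn.

By Lemma \ref{l3}(i), the rows and columns of $\wt\Sigma(k)$ have norm at most 1 and at most $\vartheta^{-2}\le n$ nonzero entries. So they satisfy $|\cdot|_*\le1$. Also $\|H_t\|_2\le\|H_t\|_1\le2S$. Each of the four terms in \eqref{four} is therefore estimated with entrywise error at most $2S\vartheta$, and $|E_1|_\infty\le S\vartheta$.

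By Lemma \ref{l3}, the rows and columns of $\wt\Sigma(k)-\Sigma_y(k)$ have norm at most $\varepsilon=\delta_*^{1/2}(3\vartheta)^{1-\iota/2}$. With $B_k=[\Sigma_y(k),Z]$, the Cauchy--Schwarz inequality gives
\[
|(E_2)_{ii'}|\le\frac{\varepsilon}{16k_0}\sum_k\big(\|B_ke_{i'}\|_2+\|B_k^\T e_i\|_2\big).
\]
Suppose that $J$ has at most $2d$ positions in each row and column. Since $\|B_k\|_F\le2\|Z\|_F$,
\begin{equation}\label{pilot}
\|(E_2)_J\|_F\le\varepsilon d^{1/2}\|Z\|_F\le c_0\|Z\|_F .
\end{equation}
The last inequality follows from the condition in (ii) for large $C_1$, because
\[
\varepsilon^2d\le Cc_0^{-2}S^2\,l^{1-\iota/2}\vartheta^{2-2\iota}\le\Lambda^C\,l^{1-\iota/2}h_n^{1-\iota}.
\]

Put $P^\circ=\cT_{S\vartheta}(P+E_1)$. It is supported on the positions where $|P_{ii'}|>S\vartheta$, and there are at most $d_0$ of these in each row and column. Since $\sum_{i,i'}|P_{ii'}|^\iota\le l_js_1^2$, Lemma \ref{l3}(i) gives
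\[
\|P^\circ-P\|_F\le l_j^{1/2}s_1(3S\vartheta)^{1-\iota/2}.
\]
Take $J$ as in Lemma \ref{l4}. The Lipschitz property of $\cT_{S\vartheta}$ and \eqref{contract}--\eqref{pilot} give $\|(V-P^\circ)_J\|_F\le(1-2c_0)\|Z\|_F$. Projection onto the convex set $\mathcal C$ does not increase the distance to $P\in\mathcal C$. So Lemma \ref{l4} yields
\[
\|H_{t+1}-P\|_F\le(1-c_0)\|H_t-P\|_F+l_j^{1/2}s_1(3S\vartheta)^{1-\iota/2}.
\]
Starting from \eqref{start} and iterating,
\[
l_j^{-1/2}\|H_R-P\|_F\le n^{-2}+c_0^{-1}s_1(3S\vartheta)^{1-\iota/2}.
\]
Finally, $\wh P_j$ is an orthogonal projection nearest to $H_R$ in Frobenius norm, so $\|\wh P_j-P\|_F\le2\|H_R-P\|_F$. This proves (ii). $\Box$

\medskip
The next lemma converts an entrywise bound into an operator-norm bound for sparse spectral projections. The matrices $V$ and $V'$ may be dense, and may be far apart in operator norm.

\begin{lemma}\label{l5}
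Let $P,P'$ be orthogonal projections with at most $S$ nonzero entries in each row. Let $V,V'$ be symmetric matrices of operator norm at most $B$ that commute with $P$ and $P'$ respectively. Suppose that $V\le\beta I$ on the kernel of $P$, and that $V'\ge(\beta+g)I$ on the range of $P'$, where $0<g\le B$. Then
\[
\|P'(I-P)\|_2\le C(S,B,g)\,|V-V'|_\infty .
\]
\end{lemma}

\noindent{\bf Proof.} Put $Z=P'(I-P)$ and $S'=S(S+1)$, and assume $Z\ne0$. Each row and column of $Z$ has at most $S'$ nonzero entries, so $\|Ze_i\|_2\ge\|Z\|_2/S'$ for some $i$.

Let $x_0=(I-P)e_i$. Put $x_{t+1}=P'x_t$ for even $t$ and $x_{t+1}=(I-P)x_t$ for odd $t$. Then
\[
\|x_{t+1}\|_2^2=\langle x_{t+1},x_t\rangle=\langle x_{t+2},x_t\rangle\le\|x_{t+2}\|_2\|x_t\|_2 .
\]
So the ratios $\chi_t=\|x_{t+1}\|_2/\|x_t\|_2$ are nondecreasing, and they lie between $\|Z\|_2/S'$ and $\|Z\|_2$. Put $\theta=g^2/(12B^2)$ and $t_0=2\lceil\log S'/\log(1+\theta)\rceil$. Then some even $t\le t_0$ satisfies $\chi_{t+1}\le(1+\theta)\chi_t$.

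Let $v=x_t/\|x_t\|_2$, which lies in the kernel of $P$, and $u=x_{t+1}/\|x_{t+1}\|_2$, which lies in the range of $P'$. Then $P'v=\chi_tu$ and $(I-P)u=\chi_tv+w$, where $w\perp v$ and $\|w\|_2^2=\chi_{t+1}^2-\chi_t^2\le3\theta\chi_t^2$. Therefore
\[
u^\T V'v=\chi_t\,u^\T V'u\ge(\beta+g)\chi_t,\qquad
u^\T Vv=\chi_t\,v^\T Vv+w^\T Vv\le(\beta+g/2)\chi_t .
\]
The unit vectors $u$ and $v$ have at most $(S+1)^{t_0+2}$ nonzero entries. Hence
\[
\frac{g\|Z\|_2}{2S'}\le\frac{g\chi_t}2\le u^\T(V'-V)v\le(S+1)^{t_0+2}|V-V'|_\infty .\qquad\Box
\]

\medskip\noindent
{\bf Proof of Theorem \ref{t2}.} We work on the event $|\wh W-W_y|_\infty\le\omega$ of Lemma \ref{l2}(ii). Fix an ordered group with $\rho_j\ge\rho$, and let $\Pi_j$ be the sum of the $P_i$ over the groups lying above it. Let $\Pi$ be either $\Pi_j$ or $\Pi_j+P_j$.

By Lemma \ref{l3}(ii), $\Pi$ has at most $S$ nonzero entries in each row. It is the spectral projection of $W_y$ for the eigenvalues above an open interval of length $\rho$ that contains no eigenvalue. That interval contains some $(g_{a^*},g_{a^*+1})$. So $a^*$ is feasible, and $(W_y,\Pi)$ is one admissible choice at this level.

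For every feasible $a$ we have $|V_a-W_y|_\infty\le2\omega$. Lemma \ref{l5} with $g=\rho/4$ and $B=1+k_0$ gives
\[
\|Q_a(I-\Pi)\|_2\le C\omega\quad(a\ge a^*),\qquad\|\Pi(I-Q_a)\|_2\le C\omega\quad(a\le a^*).
\]
Up to $C\omega$ in operator norm, $Q_a$ therefore equals
\[
\Pi+(I-\Pi)Q_a(I-\Pi)\ \ (a<a^*),\qquad\Pi\ \ (a=a^*),\qquad\Pi Q_a\Pi\ \ (a>a^*).
\]
Let $H^\circ$ be the sum of these approximations, and let $r$ be the number of feasible levels $a\le a^*$. Then $H^\circ$ commutes with $\Pi$. It is at least $rI$ on the range of $\Pi$, and at most $(r-1)I$ on its kernel. The number of levels is bounded, so $\|\sum_aQ_a-H^\circ\|_2\le C\omega$.

By (F2), the projection onto the first ${\rm rank}(\Pi)$ columns of $\wh\Gamma$ is within $C\omega$ of $\Pi$; this is trivial if $\Pi$ is $0$ or $I$. Let $\wh A_j$ consist of the $l_j$ columns that follow the first ${\rm rank}(\Pi_j)$. These sets of columns are disjoint for different ordered groups. Subtracting the results for the two choices of $\Pi$ gives $\|\wh P_j-P_j\|_2\le C\omega$. The theorem follows from \eqref{theta}. $\Box$

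\medskip\noindent
{\bf Proof of Theorem \ref{t3}.} For a symmetric $G$ with $\|G\|_2<1$, take independent vectors $\xi_t\sim N(0,I_q+G)$ and $\xi'_t\sim N(0,I_q-G)$, $t\in\mathbb Z$. Put
\begin{equation}\label{embed}
y_t=\tfrac12(\xi_t+\xi_{t-1}+\xi'_t-\xi'_{t-1}).
\end{equation}
This Gaussian series is stationary and 1-dependent, with variance $I_q$ and lag-one autocovariance $G/2$. Let every row of $Y_t$ equal $y_t^\T$. Then Assumptions \ref{a2} and \ref{a3} hold with the stated constants. On lines, $D$ is the sine of the angle and is a metric.

\medskip\noindent
(i) This is the usual packing argument of sparse PCA. Let $k=\lfloor h_n^{-\iota/2}\rfloor\le q^{1/2}$, and choose $k$ disjoint sets of $B=\lfloor(q-1)/k\rfloor$ coordinates from $\{2,\dots,q\}$. Consider the unit vectors $w$ that have one entry equal to $k^{-1/2}$ in each set. A greedy choice gives at least $B^k/(2^kB^{k/2})\ge q^{k/5}$ of them with pairwise inner products at most $1/2$.

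Let $\zeta=c_1(kh_n)^{1/2}$ for a small constant $c_1$. Put $a=(1-\zeta^2)^{1/2}e_1+\zeta w$ and $G=(I-aa^\T)/2$. Let $A$ be the rotation in the plane of $e_1$ and $w$ that maps $e_1$ to $a$. Each row and column of $A$ has at most $k$ nonzero off-diagonal entries, all of modulus at most $h_n^{1/2}$. So Assumption \ref{a1} holds with $s_1=s_2=2$. All groups are single columns, and $W_y=I+(I-aa^\T)/16$. Hence the law belongs to $\mathcal P_\iota(q,l)$, with $A_1=a$.

The lines $\cM(a)$ are at mutual distance at least $\zeta/\sqrt2\ge c_1h_n^{1/2-\iota/4}/2$. The data are a function of $(\xi_t,\xi'_t)_{0\le t\le n}$, and the eigenvalues of $I\pm G$ lie in $[1/2,3/2]$. So the Kullback--Leibler divergence between two of these laws is at most
\[
Cn\|aa^\T-a'a'^\T\|_F^2\le Cn\zeta^2=Cc_1^2k\log q .
\]
For small $c_1$, Fano's inequality proves (i).

\medskip\noindent
(ii) and (iii). Put $N=2n+2$. Let $l_0=N$ in case (ii), and $l_0=\lceil4N/\log q\rceil$ in case (iii). In both cases $l_0+1\le l$ and $l_0\le q-2$. Draw a unit vector $v$ with entries $\pm l_0^{-1/2}$, with independent fair signs, on a uniformly random set of $l_0$ coordinates in $\{3,\dots,q\}$. For $\tau\in[0,1]$, put
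\[
b=\tau e_1+e_2,\qquad G=(bv^\T+vb^\T)/2 .
\]
After forming \eqref{embed}, replace each coordinate $y_{i,t}$ with $i\ge3$ by $y_{i,t}/\sqrt2+(u_{i,t}+u_{i,t-1})/2$, where the $u_{i,t}$ are new independent standard normal variables. Given $v$, the series is still Gaussian and 1-dependent with variance $I_q$, and
\[
\Sigma_y(1)=\frac14\sum_{i\ge3}e_ie_i^\T+\frac{bv^\T+vb^\T}{4\sqrt2}.
\]
This matrix annihilates $A_1=(e_1-\tau e_2)/(1+\tau^2)^{1/2}$. Its other eigenvalues are $1/4$ and $(1\pm\sqrt{3+2\tau^2})/8$, and their squares exceed $1/120$. Let the second group consist of $b/\|b\|_2$ and the $e_i$ with $v_i\ne0$. Let the remaining coordinates $i\ge3$ be single groups. Then $A$ has at most two nonzero entries in each row and column. So for every $v$ the law belongs to $\mathcal P_\iota(q,l)$.

Changing the signs of the first two coordinates turns $N(0,I+G)$ into $N(0,I-G)$. The data are therefore a function of $N$ draws from $N(0,I+G)$, independent given $v$, and of independent noise. Let $\bar P_\tau$ be the law of these draws, averaged over $v$. We bound ${\rm KL}(\bar P_\tau\|\bar P_0)$.

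Regard $v$ as an element of $\mathbb R^{q-2}$. One draw can be written as $(\tau z_1+\sqrt{1-\tau^2}\,e,\ z_2,\ x)$. Given $v$, the vectors $(z_1,z_2)$ and $x$ are standard normal and jointly Gaussian, with ${\rm Cov}(x,z_1)={\rm Cov}(x,z_2)=v/2$. The standard normal variable $e$ is independent of everything else. We use bold letters for the $N$ copies of each variable.

Under $\bar P_0$, the first coordinates are standard normal and independent of $(\mathbf z_2,\mathbf x)$. Apply (F4) conditionally on $(\mathbf z_2,\mathbf x)$. With $\mathcal I$ denoting mutual information, we get
\[
{\rm KL}(\bar P_\tau\|\bar P_0)\le\tau^2\,\mathcal I(\mathbf z_1;\mathbf z_2,\mathbf x)=\tau^2\,\mathcal I(\mathbf z_1;\mathbf x\,|\,\mathbf z_2)\le\tau^2\,\mathcal I(\mathbf z_1,\mathbf z_2;\mathbf x)=\tau^2\,\mathcal I(\mathbf z;\mathbf x),
\]
where $z=(z_1+z_2)/\sqrt2$. The first equality holds because $\mathbf z_1$ and $\mathbf z_2$ are independent. The last holds because $\mathbf z_1-\mathbf z_2$ is independent of $(\mathbf z,\mathbf x)$.

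Let $L_v$ be the density of $(z,x)$ given $v$, relative to the standard normal law on $\mathbb R^{q-1}$. The covariance matrix is $I+E_v$, where $E_v$ has zero diagonal blocks and off-diagonal blocks $v^\T/\sqrt2$ and $v/\sqrt2$. Gaussian integration shows that the mean of $L_vL_{v'}$ under the standard normal law is
\[
\det(I-E_vE_{v'})^{-1/2}=(1-v^\T v'/2)^{-1}\le e^{|v^\T v'|}.
\]
Let $v'$ be an independent copy of $v$, and let $O$ be the size of the intersection of their supports, which is hypergeometric. Both $\mathbf z$ and $\mathbf x$ are standard normal, so Jensen's inequality and (F3) give
\[
\mathcal I(\mathbf z;\mathbf x)\le\log Ee^{N|v^\T v'|}\le\log\big[2E\{\cosh(N/l_0)\}^{O}\big]\le\log2+\frac{l_0^2}{q-2}\{\cosh(N/l_0)-1\}.
\]
In case (ii), the right-hand side is at most $C(1+n^2/q)$. In case (iii), we have $l_0\le N$, $\cosh(N/l_0)\le q^{1/4}$ and $q\ge n^3$, so it is at most $C$. In both cases it is at most $C\psi_n^{-2}$.

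Take $\tau=c_2\psi_n$, with $c_2$ so small that ${\rm KL}(\bar P_\tau\|\bar P_0)\le1/2$. By Pinsker's inequality, the total variation distance between $\bar P_\tau$ and $\bar P_0$ is at most $1/2$. The two target lines do not depend on $v$, and their distance is $\tau/(1+\tau^2)^{1/2}>2\tau/3$. So any estimator has error at least $\tau/3$, with probability at least $1/4$, under one of the two mixtures. The same then holds under some member of $\mathcal P_\iota(q,l)$. $\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). {\sl Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. {\sl Annals of Statistics}, {\bf 41}, 1055--1084.
\item Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. {\sl Annals of Statistics}, {\bf 40}, 2389--2420.
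\item Cai, Y. and Li, P. (2021). Identification of matrix joint block diagonalization. {\sl Proceedings of AISTATS}. arXiv:2011.01111.
\item Chang, J., Fang, Q., Qiao, X. and Yao, Q. (2024). On the modeling and prediction of high-dimensional functional time series. {\sl Journal of the American Statistical Association}, published online.
\item Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. {\sl Annals of Statistics}, {\bf 46}, 2094--2124.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\sl Annals of Statistics}, {\bf 38}, 808--835.
\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. {\sl SIAM Journal on Numerical Analysis}, {\bf 7}, 1--46.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. {\sl Theory of Probability and Its Applications}, {\bf 13}, 691--696.
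\item Gao, Z. (2020). Segmenting high-dimensional matrix-valued time series via sequential transformations. arXiv:2002.03382.
\item Goedecker, S. (1999). Linear scaling electronic structure methods. {\sl Reviews of Modern Physics}, {\bf 71}, 1085--1123.
\item Han, Y., Chen, R., Zhang, C.-H. and Yao, Q. (2024). Simultaneous decorrelation of matrix time series. {\sl Journal of the American Statistical Association}, {\bf 119}, 957--969.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\sl Journal of the American Statistical Association}, {\bf 58}, 13--30.
\item Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. {\sl Electronic Journal of Statistics}, {\bf 4}, 1476--1526.
\item Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. {\sl Advances in Neural Information Processing Systems}, {\bf 27}.
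\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. {\sl Annals of Statistics}, {\bf 45}, 2218--2247.
\item Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.
\item Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. {\sl Annals of Statistics}, {\bf 41}, 772--801.
\item Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. {\sl SIAM Journal on Matrix Analysis and Applications}, {\bf 32}, 605--620.
\item McWeeny, R. (1960). Some recent advances in density matrix theory. {\sl Reviews of Modern Physics}, {\bf 32}, 335--369.
\item Nemirovsky, A. S. and Yudin, D. B. (1983). {\sl Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Sundararajan, R. R. (2021). Principal component analysis using frequency components of multivariate time series. {\sl Computational Statistics and Data Analysis}, {\bf 157}. arXiv:2010.04515.
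\item Virta, J. and Nordhausen, K. (2017). Blind source separation of tensor-valued time series. {\sl Signal Processing}, {\bf 141}, 204--216.
\item Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. {\sl Annals of Statistics}, {\bf 41}, 2905--2947.
\item Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.
\end{list}

\end{document}
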